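# Gaussian Process Bandit Optimization with a Permanently Corrupted Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a function of bounded Reproducing Kernel Hilbert Space (RKHS) norm from noisy bandit feedback, when an adversary permanently controls the feedback on an unknown region occupying a fraction $\rho$ of the domain. The region may contain the maximizer, and existing corruption-tolerant regret bounds are then at least linear in the horizon $T$. We show that correlations between rewards can act as an error-correcting code. For isotropic kernels with a monotone spectral density, sublinear regret is possible either for every $\rho<1/2$ or for no $\rho>0$, according to whether a logarithmic integral of the density diverges. The minimax regret is linear for Matérn kernels and $T^{2/3+o(1)}$ for the squared exponential kernel. For the Cauchy kernel on an interval, its exponent is given by a harmonic measure. For the last two kernels, we also determine which exponents can be attained simultaneously when $\rho$ is unknown.

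## 1 Introduction

Gaussian process (GP) bandit algorithms optimize an unknown function on a continuous domain by using a kernel to relate the rewards of different actions [2]. Bogunovic, Krause and Scarlett [1] introduced a version of this problem in which an adversary perturbs the observations, subject to a total budget $C$. Their motivating example corrupts a region around the maximizer, and their algorithm finds the maximizer once the budget has run out. They also note that correlations can work against the player, since one corrupted sample distorts the estimate at many points.

In this paper, we ask what happens if the budget on that region never runs out. This describes, for example, a simulator that is wrong on an unknown part of its parameter space. With independent arms the problem is hopeless, because nothing reveals the reward of an arm that the adversary controls. With a kernel, the player may be able to locate the region and extrapolate into it.

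We determine when this is possible and what it costs. For fixed $\rho\in(0,1/2)$, the results are as follows, where $\alpha(\cdot)\in(0,1)$ is given explicitly in (6).

| Kernel | Minimax regret |
|---|---|
| Matérn-$\nu$ | $\Theta(\rho^{\nu/d}\,T)$ |
| Cauchy, on $[0,1]$ | $T^{2/(2+\alpha(2\rho))+o(1)}$ |
| Squared exponential (SE) | $T^{2/3}\exp\big(\Theta(\ln T/\ln\ln T)\big)$ |

On intervals and simplices, we find the exact constant in the last exponent. We also identify, for every continuous kernel, the critical fraction at which sublinear regret becomes impossible. Finally, we show that adaptation has a polynomial price. For the SE kernel, requiring near-$\sqrt T$ regret in the absence of corruption raises the corrupted exponent from $2/3$ to $3/4$.

**Related work on corrupted bandits.** The corruption term of [1] was improved to $C\gamma_T^{3/2}$ in [3], where $\gamma_T$ is the maximum information gain, and lower bounds appear in [4]. The linear case is settled in [5], attacks are studied in [6], and [7] allows unbounded corruptions in a limited number of rounds. For misspecification of size $\epsilon$ in the supremum norm, the penalty $\epsilon\sqrt{\gamma_T}\,T$ of [8] was reduced to $\tilde O(\epsilon T)$ for a class of kernels in [9]. A permanent corruption of constant size near the maximizer makes all of these upper bounds vacuous. For finite linear bandits, [10] shows that perturbing one arm can force linear regret on rate-optimal algorithms. To our knowledge, no sublinear bound was known in our setting.

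Our algorithms borrow randomly timed robust exploration from [11, 1], the resetting of estimates from [12], and a consistency check that triggers a more robust mode from [1]. The exponent $2/3$ arises for the same reason as in partial monitoring [13]: informative actions are costly.

**Related work on extrapolation and robust fitting.** Our estimator is a form of least quantile regression [14], and describing minimax rates by a modulus of continuity follows [15]. Polynomial fitting with randomly located outliers is studied in [16, 17]. The stability of analytic continuation from a *known* set is well understood, including its power laws and its nearly linear behavior for entire functions [18–20]. For quasianalytic classes, see [21, 22]. A related distinction between kernels appears in the no-empty-ball property of [23]. Our analytic tools are classical: Beurling's uniqueness theorem, Ingham's construction, the Remez inequality, and Green potentials. Our contribution is to derive matching regret bounds from them when the reliable set is unknown and chosen by an adversary.

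**Outline.** Section 2 states the problem. Sections 3–5 treat the cases in which $\rho$ is known, known or zero, and unknown. The proofs are in the supplementary material.

## 2 Problem Statement

Let $D\subset\mathbb R^d$ be compact and convex with non-empty interior, and write $|A|$ for Lebesgue measure normalized so that $|D|=1$. The kernel $k$ is continuous with $k(x,x)\le1$, and its RKHS $\mathcal H_k$ on $D$ contains a non-constant function. The unknown function satisfies $\|f\|_k\le B$, so $|f|\le B$. The horizon $T\ge2$ is known.

Before play begins, the adversary fixes a Borel set $E\subseteq D$. This set may depend on $f$ and on the algorithm, but not on the algorithm's random choices. Then, for $t=1,\dots,T$:

- The player selects a distribution $\Phi_t$ on $D$.
- The adversary, knowing $f$, $\Phi_t$ and the entire past, selects $c_t:D\to[-B,B]$.
- The player draws $x_t\sim\Phi_t$ and observes $\tilde y_t=f(x_t)+c_t(x_t)+\eta_t$, with independent noise $\eta_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$.

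We call the instance *$(\rho,C)$-corrupted* if
$$|E|\le\rho\qquad\text{and}\qquad\sum_{t=1}^T\sup_{x\notin E}|c_t(x)|\le C .$$
Corruption inside $E$ is therefore free. When $\rho=0$ we require $E=\emptyset$, which gives the model of [1].

The regret is $R_T=\sum_t\big(\max_Df-f(x_t)\big)$. We write $R_T^*(\rho,C)$ for its minimax expectation, and $R^*_T(\rho)=R_T^*(\rho,0)$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $k,D,B,\sigma$.

### 2.1 Kernels and the extrapolation modulus

We call $k$ *radial* if $k(x,x')=\int e^{i\xi\cdot(x-x')}s(\|\xi\|)\,d\xi$, where $s$ is non-increasing and $\int\|\xi\|^as(\|\xi\|)\,d\xi<\infty$ for some $a>0$. In this case [24], $\mathcal H_k$ consists of the restrictions to $D$ of real functions
$$g(x)=\int e^{i\xi\cdot x}\hat g(\xi)\,d\xi\qquad\text{with}\qquad\int\frac{|\hat g(\xi)|^2}{s(\|\xi\|)}\,d\xi<\infty, \tag{1}$$
and $\|g\|_k^2$ is the minimum of the last integral over all extensions. Our three examples are radial:

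- the Matérn kernel, for which $s(t)\asymp(1+t)^{-2\nu-d}$;
- the SE kernel $\exp(-\|x-x'\|^2/(2l^2))$;
- the Cauchy kernel $(1+(x-x')^2/l^2)^{-1}$, always taken on $D=[0,1]$, for which $s(t)=\frac l2e^{-lt}$.

Let $\operatorname{osc}g=\max_Dg-\min_Dg$. Our bounds are stated in terms of the *extrapolation modulus*
$$\omega_u(\epsilon)=\sup\big\{\operatorname{osc}g:\ \|g\|_k\le1,\ \ |\{x\in D:|g(x)|>\epsilon\}|\le u\big\}.$$
It measures how much a function can vary if it is small outside a set of measure $u$. It is at most $2$ and is non-decreasing in both arguments. Replacing $g$ by $g/\lambda$ gives
$$\omega_u(\lambda\epsilon)\le\lambda\,\omega_u(\epsilon)\qquad(\lambda\ge1). \tag{2}$$

The ball $\{\|f\|_k\le B\}$ is compact in the supremum norm. We let $\mathcal F_\epsilon$ be a smallest $\epsilon$-net inside it, and set $H(\epsilon)=\ln\#\mathcal F_\epsilon$. As usual, $\gamma_T=\max_{x_1,\dots,x_T}\frac12\ln\det(I+K_T)$, where $K_T$ is the kernel matrix.

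## 3 Known Corruption Setting

Suppose that $\rho$ is known. The budget $C$ need not be. Given a slack $\tau\in(0,1)$ and an accuracy $\epsilon\in(0,1]$, set
$$m=\big\lceil\tau^{-2}(H(\epsilon)+\ln T)\big\rceil,\qquad n=n(\epsilon)=\big\lceil 8K_0\,m\,\epsilon^{-2}\ln(mT)\big\rceil,$$
where $K_0=K_0(B,\sigma)$ is defined in Appendix A. We draw *probe points* $z_1,\dots,z_m$ independently and uniformly from $D$. They must be random, since $E$ could contain any fixed grid.

A *probing block* of length $N\ge n$ works as follows. In each round, with probability $n/N$ the player picks a uniformly random index $i$ and queries $z_i$. Otherwise it plays a given default point. At the end of the block, $\hat y_i$ is $m/n$ times the sum of the observations from the rounds in which $i$ was picked.

**Lemma 1.** *With probability at least $1-2/T^2$, a completed block satisfies $|\hat y_i-f(z_i)|\le\epsilon+C/N$ for every $i$ with $z_i\notin E$.*

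Define the trimmed residual $\operatorname{res}_q(h)$ as the smallest $\theta\ge0$ such that $|\hat y_i-h(z_i)|\le\theta$ for all but at most $qm$ indices. Let $K=\max\{2B,3\}$.

**Lemma 2.** *With probability at least $1-3/T^2$ over the probe points, the following holds for all $q\ge0$, all $\theta\ge\epsilon$, and all $\hat y$ such that $|\hat y_i-f(z_i)|\le\theta$ whenever $z_i\notin E$:*

*(i) If $q\ge|E|+\tau$, then some $h\in\mathcal F_\epsilon$ has $\operatorname{res}_q(h)\le2\theta$.*

*(ii) Every $h\in\mathcal F_\epsilon$ with $\operatorname{res}_q(h)\le2\theta$ satisfies $\operatorname{osc}(h-f)\le K\omega_{q+|E|+2\tau}(\theta)$.*

> **Algorithm 1** (known $\rho$). Draw the probe points. For $j=0,1,2,\dots$, until the horizon ends:
> 1. Run a probing block of length $N_j=2^jn$. For $j\ge1$, the default point is a maximizer of $h_{j-1}$.
> 2. Using this block only, let $h_j$ minimize $\operatorname{res}_{\rho+\tau}$ over $\mathcal F_\epsilon$.

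**Theorem 3.** *For every kernel and every $(\rho,C)$-corrupted instance, Algorithm 1 satisfies*
$$\mathbb E R_T\lesssim n(\epsilon)\ln T+\sum_{t=1}^T\omega_{2\rho+3\tau}(\epsilon+C/t). \tag{3}$$

By (2), the sum is at most $(1+\ln T)\,T\omega_{2\rho+3\tau}(\epsilon+C/T)$. The same modulus gives lower bounds, which hold even for corruptions that do not change over time.

**Theorem 4.** *Let $\rho\in(0,1]$.*

*(a) For every kernel, $R_T^*(\rho,C)\gtrsim T\omega_{2\rho}(C/T)$.*

*(b) Let $k$ be radial, $0\le\rho'\le\rho$, $0<\tau\le\rho$ and $U>0$. If an algorithm has $\mathbb ER_T\le U$ on all $(\rho',0)$-corrupted instances, then on some $(\rho,0)$-corrupted instance it has*
$$\mathbb ER_T\gtrsim\tau^{2/d}\,T\,\omega_{\rho'+\rho-\tau}(U^{-1/2}). \tag{4}$$

In the proof of (b), the function has two peaks, and neither gives reliable feedback. The player can compare them only by sampling elsewhere, at constant cost per sample. Regret $U$ therefore buys accuracy $U^{-1/2}$.

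For $C=0$ and $\rho'=\rho$, both theorems lead to the balance $U=T\omega_{2\rho}(U^{-1/2})$. They agree up to the slack $\tau$, logarithms, and the factor $H(\epsilon)$.

### 3.1 When sublinear regret is possible

Viewing $\mathcal H_k$ as a code, define its minimum distance
$$\Delta_k=\inf\big\{|\{g\ne0\}|:\ g\in\mathcal H_k\text{ non-constant}\big\}.$$

**Theorem 5.** *(a) For every kernel, $R_T^*(\rho,C)=o(T)$ if $\rho<\Delta_k/2$ and $C=o(T)$. If $\rho>\Delta_k/2$ or $\rho\ge1/2$, then $R_T^*(\rho)=\Omega(T)$.*

*(b) If $k$ is radial, then $\Delta_k=1$ when*
$$\int_1^\infty\frac{\ln s(t)}{t^2}\,dt=-\infty, \tag{5}$$
*and $\Delta_k=0$ otherwise.*

A radial kernel therefore tolerates either every region smaller than half the domain or no positive fraction at all. For $d=1$, condition (5) is Krein's criterion for the stationary GP to be perfectly predictable from its past [25]. Infinite differentiability is not enough: $s(t)\propto e^{-t^{0.99}}$ fails (5), whereas $s(t)\propto e^{-t/\ln(e+t)}$ satisfies it.

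### 3.2 Rates for specific kernels

For $u,w\in(0,1)$, define $\Gamma(w)=\ln\frac{1+\sqrt w}{1-\sqrt w}$ and
$$\alpha(u)=\frac{\int_u^\infty\chi_u(t)\,dt}{\int_0^\infty\chi_u(t)\,dt},\qquad\chi_u(t)=\Big(\sinh\frac{\pi t}{l}\,\sinh\frac{\pi(t+1-u)}{l}\Big)^{-1/2}. \tag{6}$$
The function $\alpha$ is continuous, with limits $1$ at $u=0$ and $0$ at $u=1$. It is the harmonic measure of the slit $[u,1]$, seen from $0$, in the strip $|\operatorname{Im}z|<l/2$.

**Lemma 6.** *(a) For the Matérn kernel and $u\in(0,1]$, we have $\omega_u(0)\gtrsim u^{\nu/d}$ and $\omega_u(\epsilon)\lesssim u^{\nu/d}+\epsilon$.*

*(b) For the SE kernel, fixed $u\in(0,1)$, and $L=\ln(1/\epsilon)\to\infty$,*
$$2\Gamma\big(1-(1-u)^{1/d}\big)-o(1)\ \le\ \frac{\ln(\omega_u(\epsilon)/\epsilon)}{L/\ln L}\ \le\ 2\Gamma(u^{1/d})+o(1).$$
*The upper bound is attained when $D$ is a simplex.*

*(c) For the Cauchy kernel and fixed $u\in(0,1)$, we have $\omega_u(\epsilon)=\epsilon^{\alpha(u)+o(1)}$ as $\epsilon\to0$.*

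*(d) For the SE and Cauchy kernels, $H(\epsilon)$ and $\gamma_T$ are at most polylogarithmic in $1/\epsilon$ and $T$ respectively.*

From now on, $\alpha$ denotes (6) for the Cauchy kernel and the constant $1$ for the SE kernel.

**Theorem 7.** *Fix $\rho\in(0,1/2)$ and let $T\to\infty$.*

*(a) For the Matérn kernel, $\rho^{\nu/d}\lesssim\liminf R_T^*(\rho)/T\le\limsup R_T^*(\rho)/T\lesssim\rho^{\nu/d}$.*

*(b) For the SE and Cauchy kernels, with $\alpha=\alpha(2\rho)$ and uniformly in $0\le C\le T$,*
$$R_T^*(\rho,C)=T^{o(1)}\big(T^{2/(2+\alpha)}+C^\alpha T^{1-\alpha}\big).$$

*(c) For the SE kernel on a simplex, including an interval,*
$$R_T^*(\rho)=T^{2/3}\exp\Big(\big(\tfrac49\Gamma((2\rho)^{1/d})+o(1)\big)\frac{\ln T}{\ln\ln T}\Big).$$
*For general $D$ this remains an upper bound, and it becomes a lower bound when $(2\rho)^{1/d}$ is replaced by $1-(1-2\rho)^{1/d}$.*

## 4 Known-or-Zero Corruption Setting

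Algorithm 1 pays for its probes even when nothing is corrupted. We now require one algorithm to perform well on both uncorrupted and $(\rho,0)$-corrupted instances. We take $C=0$ in this section and the next.

The algorithm has layers $0=\rho_0<\rho_1<\dots<\rho_J$ with accuracies $\epsilon_0,\dots,\epsilon_J\in(0,1]$. The present setting is the case $J=1$.

> **Algorithm 2.**
> 1. For $\ell=0,1,\dots,J$: draw fresh probe points for accuracy $\epsilon_\ell$, run a block of length $n(\epsilon_\ell)$, and let $h$ minimize $\operatorname{res}_{\rho_\ell+\tau}$ over $\mathcal F_{\epsilon_\ell}$. Leave the loop if the minimum is at most $2\epsilon_\ell$ or if $\ell=J$.
> 2. If the loop ended at $\ell=0$, run GP-UCB on $M=\{x:h(x)\ge\max h-K\omega_{3\tau}(\epsilon_0)\}$ for the remaining rounds. Otherwise, play a maximizer of $h$.

**Lemma 8.** *Without corruption, Algorithm 2 has $\mathbb ER_T\lesssim n(\epsilon_0)+\sqrt{T\gamma_T\ln T}+\gamma_T\sqrt T$. On $(\rho_j,0)$-corrupted instances, it has*
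$$\mathbb ER_T\lesssim\sum_{\ell\le j}n(\epsilon_\ell)+T\max_{\ell\le j}\omega_{\rho_\ell+\rho_j+3\tau}(\epsilon_\ell).$$

**Theorem 9.** *Let $k$ be the SE or Cauchy kernel. Fix $\rho\in(0,1/2)$, put $\beta^*=2/(2+\alpha(2\rho))$, and let $\beta\in[1/2,\beta^*]$. Among algorithms whose uncorrupted expected regret is at most $T^{\beta+o(1)}$, the smallest attainable exponent of the worst-case expected regret on $(\rho,0)$-corrupted instances is*
$$\max\big\{\beta^*,\ 1-\tfrac12\alpha(\rho)\beta\big\}.$$

The arguments $2\rho$ and $\rho$ correspond to correcting errors and to detecting them. For the SE kernel, the optimal pairs of exponents are $(\beta,1-\beta/2)$, running from $(1/2,3/4)$ to $(2/3,2/3)$.

## 5 Unknown Corruption Setting

When $\rho$ is unknown, an algorithm has a regret exponent at each corruption level. Inequality (4) constrains every pair of levels. Algorithm 2 shows that there are no further constraints.

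**Theorem 10.** *Let $k$ be the SE or Cauchy kernel. Fix $0=\rho_0<\dots<\rho_J<1/2$ and $1/2\le\beta_0\le\dots\le\beta_J\le1$. A single algorithm can have $\mathbb ER_T\le T^{\beta_j+o(1)}$ on all $(\rho_j,0)$-corrupted instances, for every $j$, if and only if*
$$\beta_j\ge1-\tfrac12\,\alpha(\rho_\ell+\rho_j)\,\beta_\ell\qquad\text{for all }1\le j\le J,\ \ 0\le\ell\le j. \tag{7}$$
*Moreover, for the SE kernel, one algorithm has expected regret $\sqrt T(\ln T)^{O(1)}$ without corruption and at most $T^{3/4+o(1)}$ for every fixed $\rho<1/2$.*

## 6 Conclusion

Sufficiently rigid kernels allow no-regret optimization even when almost half of the domain, including the maximizer, never returns reliable feedback. For radial kernels, condition (5) is the exact dividing line.

Several questions remain open. Our algorithms search a finite net and are not computationally efficient. The constant in Theorem 7(c) is not determined for the cube when $d\ge2$. We have not treated $C>0$ in Sections 4–5, or regions that change during play.

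---

# Supplementary Material

## A Proof of Lemma 1 (Estimates at Reliable Probe Points)

Let $K_0\ge1$ be an upper bound on $\mathbb E[Y^2e^{|Y|}]$ over all $Y\sim\mathcal N(\mu,\sigma^2)$ with $|\mu|\le2B$. Condition on the probe points, and fix $i$ with $z_i\notin E$.

Let $I_t$ indicate that $i$ is picked in round $t$, which happens with probability $p=n/(mN)$. Put $\mu_t=f(z_i)+c_t(z_i)$, $Y_t=\mu_t+\eta_t$ and $X_t=I_tY_t-p\mu_t$. The value $\mu_t$ is determined before $I_t$ and $\eta_t$ are drawn. Hence, for $|\lambda|\le1$,
$$\mathbb E\big[e^{\lambda X_t}\mid\text{past},c_t\big]\le\exp\big(p\,\mathbb E[e^{\lambda Y_t}-1-\lambda Y_t\mid\mu_t]\big)\le e^{pK_0\lambda^2}.$$
The Chernoff bound with $\lambda=\pm\epsilon/(2K_0)$ gives
$$\mathbb P\Big(\Big|\sum_tX_t\Big|>pN\epsilon\Big)\le2e^{-n\epsilon^2/(4K_0m)}\le2(mT)^{-2}.$$
Since $\hat y_i-f(z_i)=\frac1{pN}\sum_tX_t+\frac1N\sum_tc_t(z_i)$, a union bound over $i$ completes the proof. ∎

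## B Proof of Lemma 2 (Trimmed Fitting)

By Hoeffding's inequality, at most $(|E|+\tau)m$ probe points lie in $E$, except with probability $e^{-2m\tau^2}\le T^{-2}$.

For fixed $h\in\mathcal F_\epsilon$, the empirical distribution function of the values $|h(z_i)-f(z_i)|$ is uniformly within $\tau$ of the true one, except with probability $2e^{-2m\tau^2}$ [26]. A union bound over $\mathcal F_\epsilon$ costs at most $2T^{-2}$. Assume that all of these events hold.

For (i), take $h\in\mathcal F_\epsilon$ within $\epsilon$ of $f$. Its residual is at most $\theta+\epsilon\le2\theta$ at every $z_i\notin E$.

For (ii), we have $|h(z_i)-f(z_i)|\le3\theta$ for all but $(q+|E|+\tau)m$ indices. Therefore $|\{|h-f|>3\theta\}|\le q+|E|+2\tau$. The function $(h-f)/K$ has norm at most $1$, so it is admissible in the definition of $\omega_{q+|E|+2\tau}(\theta)$. ∎

## C Proof of Theorem 3 (Regret Bound with Known $\rho$)

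For any continuous $h$ and any $x\in D$,
$$\max f-f(x)\le\operatorname{osc}(h-f)+\big(\max h-h(x)\big). \tag{8}$$

At most $1+\log_2T$ blocks are started, and each contains at most $n$ probes in expectation. The probes therefore contribute $O(n\ln T)$ regret. Lemma 2, and Lemma 1 for all completed blocks, hold except with probability $O(1/T)$. Their failure contributes $O(1)$.

Suppose that they hold. A round $t$ in block $j\ge1$ has $t<4N_{j-1}$. Apply Lemma 2 with $q=\rho+\tau$ and $\theta=\epsilon+C/N_{j-1}$. Together with (8) and (2), it bounds the regret of the default point by
$$K\omega_{2\rho+3\tau}(\epsilon+4C/t)\le4K\omega_{2\rho+3\tau}(\epsilon+C/t).$$
Summing over $t$ gives (3). ∎

## D Proof of Theorem 4 (Lower Bounds)

Both parts use the following construction. Given functions $f_\pm$ and a set $W$ with $|W|\le\rho'+\rho$, partition $W$ into $E_+$ and $E_-$ with $|E_+|\le\rho'$ and $|E_-|\le\rho$. Take $E_+=\emptyset$ if $\rho'=0$. In instance $\pm$, the true function is $f_\pm$, and the adversary adds $f_\mp-f_\pm$ on $E_\pm$. The observed means of the two instances then agree throughout $W$.

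**Part (a).** Let $g$ be admissible for $\omega_{2\rho}(C/T)$. Take $b=\min\{1,B/2\}$, $f_\pm=\pm bg$, $\rho'=\rho$ and $W=\{|g|>C/T\}$. Outside $W$, the adversary adds $-f_\pm$, at a cost of at most $C/T$ per round.

The two instances now generate identically distributed observations. At every point, their instantaneous regrets sum to $b\operatorname{osc}g$. One of them therefore has expected regret at least $\frac b2T\operatorname{osc}g$.

**Part (b).** Put $\epsilon=c_1\tau^{2/d}U^{-1/2}$, with $c_1\in(0,1]$ chosen below. Let $g$ be admissible for $\omega_{\rho'+\rho-\tau}(\epsilon)$, with maximizer $x_+$ and minimizer $x_-$ in $D$.

Fix a real Schwartz function $\varphi$ with $\varphi\ge1/2$ on $D$ whose spectrum lies in a ball on which $s$ is bounded away from zero. Such a function is obtained by dilating any real band-limited Schwartz function that equals $1$ at the origin. Define
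$$f_0(x)=-c_2\,\varphi(x)\,\|x-x_+\|^2\,\|x-x_-\|^2,\qquad f_\pm=f_0\pm\tfrac B2g .$$
Multiplying by a polynomial does not enlarge the spectrum, and the coefficients of this polynomial are bounded uniformly in $x_\pm\in D$. By (1), a small constant $c_2$ ensures $\|f_0\|_k\le B/2$. Hence $\|f_\pm\|_k\le B$ and $|f_+-f_-|\le B$.

Let $W$ be the union, within $D$, of $\{|g|>\epsilon\}$ and two balls of normalized volume $\tau/2$ centered at $x_\pm$. Then $|W|\le\rho'+\rho$. There is no corruption outside $W$. For $x\notin W$, the two observed means differ by at most $B\epsilon$, and
$$\max f_+-f_+(x)\ge\tfrac B2\big(g(x_+)-g(x)\big)-f_0(x)\ge c_3\tau^{4/d}.$$

Instance $+$ is $(\rho',0)$-corrupted, so its expected number of queries outside $W$ is at most $U/(c_3\tau^{4/d})$. By the chain rule, the laws $P_\pm$ of the trajectory satisfy
$$\mathrm{KL}(P_+\|P_-)\le\frac{B^2\epsilon^2}{2\sigma^2}\cdot\frac{U}{c_3\tau^{4/d}}\le\frac12$$
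for a small enough constant $c_1$. Pinsker's inequality gives $\int\min(dP_+,dP_-)\ge1/2$.

At every $x\in D$, the two instantaneous regrets sum to at least
$$f_+(x_+)+f_-(x_-)-2f_0(x)\ge\tfrac B2\operatorname{osc}g .$$
The two expected regrets thus sum to at least $\frac B4T\operatorname{osc}g$, and both instances are $(\rho,0)$-corrupted. Choosing $g$ nearly extremal and applying (2) gives (4). ∎

## E Proof of Theorem 5 (Threshold for Sublinear Regret)

**Part (a).** If $2\rho>\Delta_k$ or $2\rho\ge1$, then $\omega_{2\rho}(0)>0$, and Theorem 4(a) gives linear regret.

Next, we claim that $\omega_u(\epsilon)\to0$ as $\epsilon\to0$ whenever $u<\Delta_k$. Otherwise, by compactness, there are admissible functions $g_j$ for $\epsilon_j\to0$ that converge uniformly to a non-constant $g$ in the unit ball. For each $\theta>0$ and all large $j$, we have $\{|g|>\theta\}\subseteq\{|g_j|>\epsilon_j\}$. Hence $|\{g\ne0\}|\le u<\Delta_k$, a contradiction.

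Now fix $\tau$ with $u=2\rho+3\tau<\Delta_k$, and fix $\epsilon$. Then $n(\epsilon)\ln T=o(T)$, and the sum in (3) is at most $T\omega_u(2\epsilon)+2C/\epsilon$. Thus $\limsup R_T^*(\rho,C)/T\lesssim\omega_u(2\epsilon)$. Let $\epsilon\to0$.

**Part (b), divergent case.** We use Beurling's theorem [27]:

> Let $\mu$ be a finite complex measure on $\mathbb R$ with $\int_0^\infty(1+t^2)^{-1}\ln|\mu|([t,\infty))\,dt=-\infty$. If its Fourier transform vanishes on a set of positive Lebesgue measure, then $\mu=0$.

Let $Q(t)=\int_{\|\xi\|\ge t}s(\|\xi\|)\,d\xi$. Monotonicity and the moment condition give $Q(t)\lesssim s(t)r^d+r^{-a}$ for every $r>0$. Optimizing over $r$ yields $Q(t)\lesssim s(t)^{a/(a+d)}$.

Let $g\in\mathcal H_k$ vanish on a set of positive measure, and take its minimal extension (1). On a line $\{x+te\}$ with $\|e\|=1$, the function $g$ is the Fourier transform of a measure $\mu$, namely the image of $e^{i\xi\cdot x}\hat g(\xi)\,d\xi$ under $\xi\mapsto\xi\cdot e$. By Cauchy–Schwarz, $|\mu|([t,\infty))\le\|g\|_kQ(t)^{1/2}$. So, by (5), Beurling's theorem applies on every line.

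Fix any $x$. By integration in polar coordinates, some line through $x$ meets the zero set of $g$ in positive length. Therefore $g(x)=0$. We conclude that every non-zero $g\in\mathcal H_k$ is non-zero almost everywhere, so $\Delta_k=1$.

**Part (b), convergent case.** We follow Ingham [28]. Here $s>0$ everywhere. Put
$$n_j=\big\lceil\ln^+\!\big(1/s(\sqrt d\,2^{j+1})\big)\big\rceil+dj .$$
Since $s$ is monotone and the integral converges, $\sum_jn_j2^{-j}<\infty$.

Let $\phi$ be the density of a sum of independent random variables, of which $n_j$ are uniform on $[-e2^{-j},e2^{-j}]$ for each $j\ge j_0\ge1$. Its support shrinks to $\{0\}$ as $j_0\to\infty$. Its characteristic function has modulus at most $e^{-n_j}$ for $|t|\ge2^j$ and $j\ge j_0$.

Take $g(x)=\prod_i\phi(x_i-x_{0,i})$, with $x_0$ interior to $D$. On the shell $2^j\le\|\xi\|_\infty<2^{j+1}$, we have $|\hat g|\le e^{-n_j}\le s(\|\xi\|)$. This shell contributes $O(2^{dj}e^{-n_j})=O((2/e)^{dj})$ to (1). The central cube $\|\xi\|_\infty<2^{j_0}$ contributes a finite amount. Thus $\mathcal H_k$ contains non-zero functions with arbitrarily small support, and $\Delta_k=0$. ∎

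## F Proof of Lemma 6 (The Modulus for Specific Kernels)

Let $\mathcal T_p$ be the Chebyshev polynomial of degree $p$, so that $\mathcal T_p\big(\frac{1+w}{1-w}\big)=\cosh(p\Gamma(w))$. We use the multivariate Remez inequality [29]. If $A$ fills at least a fraction $1-u$ of a convex body $D'\subset\mathbb R^d$, and $P$ has total degree at most $p$, then
$$\max_{D'}|P|\le\mathcal T_p\Big(\frac{1+u^{1/d}}{1-u^{1/d}}\Big)\sup_A|P|\le e^{p\Gamma(u^{1/d})}\sup_A|P|. \tag{9}$$

### F.1 Matérn kernel

Let $\psi$ be a fixed smooth bump. By (1), the functions $r^\nu\psi((x-x_0)/r)$ have uniformly bounded norm for $r\le1$. Taking $r$ to be a small multiple of $u^{1/d}$ gives the lower bound.

For the upper bound we may assume $u\le1/2$. Let $g$ be admissible and $x\in D$. Put $r=(2u)^{1/d}$, $p=\lfloor\nu\rfloor$ and $D'=x+r(D-x)\subseteq D$.

Split (1) at frequency $1/r$. By Cauchy–Schwarz, the high-frequency part is $O(r^\nu)$, and the derivatives of order $p+1$ of the low-frequency part are $O(r^{\nu-p-1})$. Hence $g$ is within $O(r^\nu)$ of a polynomial of degree $p$ on $D'$. Since $|D'|=2u$, this polynomial is at most $\epsilon+O(r^\nu)$ in modulus on half of $D'$. Then (9) gives $|g(x)|\lesssim\epsilon+r^\nu$.

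### F.2 SE kernel

By [30], $\mathcal H_k$ consists of the functions
$$g(x)=e^{-\|x\|^2/(2l^2)}\sum_{j\in\mathbb N_0^d}a_j\frac{(x/l)^j}{\sqrt{j!}},\qquad\|g\|_k^2=\sum_ja_j^2<\infty. \tag{10}$$

*Upper bound.* Let $g$ be admissible. By Cauchy–Schwarz and the multinomial theorem, the terms of degree greater than $p$ in the series sum to at most
$$\Big(\sum_{i>p}\frac{(\|x\|/l)^{2i}}{i!}\Big)^{1/2}\le e^{-(1/2-o(1))\,p\ln p}$$
on $D$. This is at most $\epsilon$ for some $p=(2+o(1))L/\ln L$. The remaining polynomial is $O(\epsilon)$ wherever $|g|\le\epsilon$. So (9) gives $\max_D|g|\lesssim\epsilon\,e^{p\Gamma(u^{1/d})}$.

*Lower bound.* We choose an affine function $\Lambda$ with $\Lambda(D)=[0,1]$ and a number $w$ with $|\{\Lambda<w\}|\le u$.

- For any $D$ and $\Lambda$, the value $w=1-(1-u)^{1/d}$ works. Indeed, $\{\Lambda\ge w\}$ contains the copy of $D$ scaled by $1-w$ about a maximizer of $\Lambda$.
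- On a simplex, take $\Lambda=0$ at a vertex and $\Lambda=1$ on the opposite facet. Then $w=u^{1/d}$ works.

Define
$$g(x)=\epsilon\,e^{-\|x\|^2/(2l^2)}\,\mathcal T_p\Big(\frac{1+w-2\Lambda(x)}{1-w}\Big).$$
Then $|g|\le\epsilon$ on $\{\Lambda\ge w\}$, while $g\gtrsim\epsilon e^{p\Gamma(w)}$ where $\Lambda=0$. The coefficients of the polynomial factor have absolute sum $e^{O(p)}$, so (10) gives $\|g\|_k\le\epsilon\,e^{O(p)}\sqrt{p!}$. This is at most $1$ for some $p=(2-o(1))L/\ln L$, which proves the lower bounds.

### F.3 Cauchy kernel

*The Green potential.* The map $b(z)=\tanh(\pi z/(2l))$ sends the strip $\Sigma_l=\{|\operatorname{Im}z|<l/2\}$ conformally onto the unit disc. With $G=-\ln|b|$, the Green function of $\Sigma_l$ with real pole $a$ is $G(z-a)$. On the real line, $G(x)$ is even and decreasing in $|x|$. The identity
$$|\tanh(x+iy)|^2=\frac{\sinh^2x+\sin^2y}{\sinh^2x+\cos^2y}$$
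shows that $G(z)\le G(\operatorname{Re}z)$.

Let $I=[u,1]$. Let $V$ be the bounded solution of the Dirichlet problem on $\Sigma_l\setminus I$ with value $1$ on $I$ and $0$ on the edges of the strip. Then $0\le V\le1$ and
$$V(z)=\int G(z-a)\,d\mu(a),$$
where $\mu$ is a finite, atomless, positive measure on $I$, a multiple of the Green equilibrium measure [31].

To compute $V(0)$, let $F$ be a primitive of $\big(\sinh\frac{\pi(z-u)}l\sinh\frac{\pi(z-1)}l\big)^{-1/2}$ on the upper half of the strip. The derivative $F'$ is imaginary on $I$ and on the top edge, is real on $\mathbb R\setminus I$, and decays exponentially at both ends. So $\operatorname{Re}F$ is constant on $I$ and on the top edge, and it extends harmonically across $\mathbb R\setminus I$ by even reflection. Thus $V$ is an affine function of $\operatorname{Re}F$. Integrating $F'$ along $(-\infty,0]$ and along $(-\infty,u]$ gives $V(0)=\alpha(u)$.

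*Lower bound.* Put $\mu_0=\mu(I)$. Choose points $a_1,\dots,a_p\in I$ whose empirical measures converge weakly to $\mu/\mu_0$ as $p\to\infty$, and set $P_p(z)=\prod_ib(z-a_i)$. Since $G$ is continuous on $I$,
$$|P_p(0)|=e^{-(\alpha(u)+o(1))p/\mu_0}.$$

For fixed $r$, the averages $\frac1p\sum_i\min\{G(y-a_i),r\}$ converge uniformly in $y\in I$ to $\mu_0^{-1}\int\min\{G(y-a),r\}\,d\mu(a)$. By Dini's theorem, this limit tends uniformly to $1/\mu_0$ as $r\to\infty$. Hence
$$\max_I|P_p|\le e^{-(1-o(1))p/\mu_0}.$$

Let $g(z)=cP_p(z)e^{-z^2}$. Shifting the contour and applying Plancherel's theorem gives
$$\int|\hat g(\xi)|^2e^{l|\xi|}\,d\xi\le\frac1{2\pi}\sum_\pm\int|g(x\pm il/2)|^2\,dx .$$
Since $|P_p|\le1$ on the closed strip, $\|g\|_k\le1$ for a constant $c\in(0,1]$ independent of $p$. For some $p=(1+o(1))\mu_0\ln(1/\epsilon)$, we obtain $|g|\le\epsilon$ on $I$ and $|g(0)|=\epsilon^{\alpha(u)+o(1)}$. As $\alpha(u)<1$, it follows that $\omega_u(\epsilon)\ge\epsilon^{\alpha(u)+o(1)}$.

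*Upper bound.* We show that a single gap at an endpoint is the worst case, by a rearrangement modeled on the classical proof of the Remez inequality.

Fix $l'<l$, and from here on let $G,\mu,V$ refer to the strip $\Sigma_{l'}$. By (1) and Cauchy–Schwarz, every admissible $g$ extends analytically to $\Sigma_{l'}$ and is bounded there by a constant $M_0=M_0(l,l')\ge1$.

Fix $x\in[0,1]$. One of the intervals $[0,x]$ and $[x,1]$ is non-degenerate and has at least a fraction $1-u$ of its length in $\{|g|\le\epsilon\}$. Accordingly, take $r=-x$ or $r=1-x$, and put $\tilde g(z)=g(x+rz)/M_0$. Then $|\tilde g|\le1$ on $\Sigma_{l'}$, and the compact set $A=\{y\in[0,1]:|\tilde g(y)|\le\epsilon\}$ has length at least $1-u$.

Define
$$\psi(y)=u+|A\cap(-\infty,y]|,\qquad\phi(a)=\min\{y:\psi(y)=a\}\quad(u<a\le1).$$
The function $\psi$ is $1$-Lipschitz and satisfies $\psi(a)\ge a$ on $I$. Hence $\phi(a)\in A$, $0<\phi(a)\le a$, and $|y-\phi(a)|\ge|\psi(y)-a|$ for all real $y$. The potential $\tilde V(z)=\int G(z-\phi(a))\,d\mu(a)$ therefore satisfies
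$$\tilde V(z)\le V(\psi(\operatorname{Re}z))\le1,\qquad\tilde V(0)\ge V(0).$$

Moreover, $\tilde V$ is harmonic off $A$ and tends to $0$ at the edges and at infinity. So $\ln|\tilde g|+\tilde V\ln(1/\epsilon)$ is subharmonic on $\Sigma_{l'}\setminus A$, with upper limit at most $0$ at every boundary point. If $0\notin A$, the maximum principle gives $|\tilde g(0)|\le\epsilon^{V(0)}$. If $0\in A$, the same bound is immediate.

Thus $\omega_u(\epsilon)\le2M_0\,\epsilon^{V(0)}$. Here $V(0)$ is (6) with $l'$ in place of $l$, and it tends to $\alpha(u)$ as $l'\uparrow l$.

### F.4 Entropy and information gain

For both kernels, the unit ball lies within uniform distance $\epsilon$ of a linear space of dimension $N_\epsilon=O(\ln^d(2/\epsilon))$. For the SE kernel, this follows from the truncation in F.2. For the Cauchy kernel, it follows from Bernstein's theorem that functions bounded and analytic in a fixed neighborhood of an interval are approximated by polynomials at a geometric rate.

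A volume argument in this space shows that $H(\epsilon)$ is polylogarithmic. Next, take $\epsilon=1/T$. The evaluation map $\mathcal H_k\to\mathbb R^T$ at any $T$ points has all but $N_{1/T}$ of its singular values at most $T^{-1/2}$. Their squares are the eigenvalues of $K_T$, all of which are at most $T$. Hence $2\gamma_T\le N_{1/T}\ln(1+T)+1$. ∎

## G Proof of Theorem 7 (Minimax Rates)

**Part (a).** Combine Lemma 6(a) with Theorem 4(a) for the lower bound. For the upper bound, apply Theorem 3 with $\tau=\rho/3$ and $\epsilon=\rho^{\nu/d}$.

**Part (b).** Fix $\kappa\in(0,\alpha)$. By Lemma 6 and the continuity of $\alpha(\cdot)$, there are $\tau,c>0$ such that, for all $\theta\in(0,2]$,
$$c\,\theta^{\alpha+\kappa}\le\omega_{2\rho-\tau}(\theta)\le\omega_{2\rho+3\tau}(\theta)\le c^{-1}\theta^{\alpha-\kappa}.$$
Theorem 3 with $\epsilon=T^{-1/(2+\alpha)}$ gives the claimed upper bound up to a factor $T^{\kappa+o(1)}$.

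For the lower bound, fix an algorithm, and let $U$ be the larger of $1$ and its worst-case expected regret on $(\rho,0)$-corrupted instances. Theorem 4(b) with $\rho'=\rho$ gives $U=\Omega(TU^{-(\alpha+\kappa)/2})$, so $U=\Omega(T^{2/(2+\alpha+\kappa)})$. If $C\ge1$, Theorem 4(a) also gives regret $\Omega(T^{-\kappa}C^\alpha T^{1-\alpha})$. If $C<1$, the term $C^\alpha T^{1-\alpha}$ is at most $T^{2/(2+\alpha)}$. Let $\kappa\to0$.

**Part (c).** Put $\mathcal L=\ln T/\ln\ln T$ and $U=T^{2/3}e^{b\mathcal L}$ for a constant $b$. On a simplex, Lemma 6(b) gives
$$T\omega_u(U^{-1/2})=T^{2/3}\exp\Big(\big(\tfrac23\Gamma(u^{1/d})-\tfrac b2+o(1)\big)\mathcal L\Big).$$
This balances $U$ at $b=\frac49\Gamma(u^{1/d})$.

If $b>\frac49\Gamma((2\rho)^{1/d})$, then Theorem 3 with $\epsilon=U^{-1/2}$ and small $\tau$ gives regret at most $Ue^{o(\mathcal L)}$. If $b<\frac49\Gamma((2\rho)^{1/d})$, then worst-case regret at most $U$ contradicts (4) for small $\tau$ and large $T$. For general $D$, apply the same argument to each side of Lemma 6(b). ∎

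## H Proofs of Lemma 8 and Theorems 9–10 (Adapting to $\rho$)

**Lemma 8.** Suppose that $|E|\le\rho_j$. In each layer, Lemmas 1 and 2 fail with probability at most $5/T^2$, which contributes $O(1)$ regret. Assume that they hold in every layer $\ell\le j$ that is reached.

By Lemma 2(i), the test succeeds at layer $j$ if that layer is reached. So, unless the horizon ends first, the loop stops at some $\ell\le j$ with residual at most $2\epsilon_\ell$. In either case, probing costs at most $2B\sum_{\ell\le j}n(\epsilon_\ell)$. Lemma 2(ii) gives
$$\operatorname{osc}(h-f)\le K\omega_{\rho_\ell+\rho_j+3\tau}(\epsilon_\ell).$$
By (8) and the definition of $M$, each later round has regret at most twice this bound. This proves the second claim.

Without corruption, the loop stops at $\ell=0$ with $\operatorname{osc}(h-f)\le K\omega_{3\tau}(\epsilon_0)$. Exchanging $f$ and $h$ in (8) shows that $M$ contains the maximizers of $f$. Restricting to $M$ increases neither the RKHS norm nor the information gain. By [1, Theorem 5] with $C=0$, GP-UCB on $M$ has regret $O(\sqrt{T\gamma_T\ln T}+\gamma_T\sqrt T)$ with probability at least $1-1/T$. This proves the first claim. ∎

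**Theorem 10.** For necessity, apply (4) with $\rho'=\rho_\ell$, $\rho=\rho_j$ and $U=T^{\beta_\ell+o(1)}$. Lemma 6 gives
$$\beta_j\ge1-\tfrac12\alpha(\rho_\ell+\rho_j-\tau)\,\beta_\ell ,$$
and letting $\tau\to0$ yields (7).

For sufficiency, run Algorithm 2 with $\epsilon_\ell=T^{-\beta_\ell/2}$. By Lemmas 6 and 8, for small fixed $\tau$ the uncorrupted exponent is at most $\beta_0$. At level $j\ge1$, the exponent is at most
$$\max\Big\{\beta_j,\ \max_{\ell\le j}\big(1-\tfrac12\alpha(\rho_\ell+\rho_j+3\tau)\beta_\ell\big)\Big\}.$$
By (7), this tends to $\beta_j$ as $\tau\to0$. It remains to let $\tau=\tau_T\to0$ sufficiently slowly.

For the final statement, take $J=1$, $\rho_1=\frac12-2\tau$, $\epsilon_0=T^{-1/4}$ and $\epsilon_1=T^{-1/3}$. For each small fixed $\tau$, Lemmas 6 and 8 give corrupted regret at most $T^{3/4+o(1)}$. Let $\tau_T\to0$ sufficiently slowly, with $\tau_T\ge1/\ln T$ for large $T$. The uncorrupted regret is then $\sqrt T(\ln T)^{O(1)}$, and every fixed $\rho<1/2$ is eventually below $\rho_1$. ∎

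**Theorem 9.** By Theorem 7(b), the corrupted exponent is at least $\beta^*\ge\beta$. Apply Theorem 10 with $J=1$, $\rho_1=\rho$ and $\beta_0=\beta$. The two conditions in (7) become $\beta_1\ge1-\frac12\alpha(\rho)\beta$ and $\beta_1\ge\beta^*$. ∎
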